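\documentclass[letterpaper,10pt,conference,onecolumn]{ieeeconf}
\let\proof\relax
\let\endproof\relax
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\MI}{\mathsf{I}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\PE}{\mathcal{P}}

\title{\LARGE \bf The Exact Worst-Case Convergence Rate under Persistence of Excitation with Subquadratic Memory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Under persistence of excitation (PE), a Riccati matrix gain delivers any prescribed convergence rate, using memory that is quadratic in the dimension $d$. This paper determines the best rate that can be guaranteed with less memory. We consider measurements $Q(t)x$, where $0\preceq Q(t)\preceq I_d$ and the average of $Q$ over every window of length $\delta$ is at least $\mu I_d$. Let $\lambda^\star=(\varphi^\star/\delta)\tan(\varphi^\star/2)$, where $\sin\varphi^\star/\varphi^\star=1-\mu$, so that $\lambda^\star\sim3\mu/\delta$ under weak excitation. An explicit scalar time-invariant filter achieves any rate below $\lambda^\star$, in every dimension and without overshoot. It also gives a distributed bearing formation controller when sensing among followers is bidirectional. Conversely, we find the exact optimal worst-case rate among all nonlinear, time-varying and randomized algorithms with $o(d^2)$ bits of memory, as $d\to\infty$ with $\mu$ and the number of samples per window fixed. The sampled scalar filter comes arbitrarily close to this rate, which tends to $\lambda^\star$ under fast sampling. The converse concerns general matrices $Q$, rather than bearing Laplacians.
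\end{abstract}

\section{Introduction}

Persistence of excitation (PE) is the usual hypothesis for the exponential convergence of adaptive estimators, observers and bearing-based formation controllers. Many of these problems reduce to the error system
\begin{equation}\label{eq:plant}
\dot x=u,\qquad g=Q(t)x,\qquad x\in\R^d,
\end{equation}
where $g$ and the positive semi-definite matrix $Q$ are measured. The matrix $Q(t)$ may be singular at every instant, but its average over any window of length $\delta$ is at least $\mu I_d$. In formation control, $Q$ is built from the projections orthogonal to the measured bearings \cite{tang21,tang22}.

The fixed gain law $u=-kg$ is exponentially stabilizing under PE \cite{anderson}. Chitour, Mason and Prandi \cite{chitour} determined its worst-case rate up to dimension-dependent constants. For bounded $Q$, this rate is proportional to $\mu$, and so it is small for quasi-static formations. Bouazza \emph{et al.}~\cite{bouazza} recently removed the dependence on $\mu$ for leader-follower formations. They use a Riccati gain of the kind found in least squares with forgetting \cite{johnstone}.

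On an acyclic graph, each follower needs only a $3\times3$ gain. When the coordinates of a large system are coupled, the same construction needs a $d\times d$ matrix. This raises the question of how much of its benefit can be kept without storing that matrix. One could try momentum, diagonal or low-rank gains, or nonlinear feedback. For periodic excitation, Chebyshev iteration already improves the rate from order $\mu$ to order $\sqrt\mu$ while storing a few vectors.

In this paper, we answer the question exactly for the PE class with $0\preceq Q\preceq I_d$. The critical rate is
\begin{equation}\label{eq:lstar}
\lambda^\star=\frac{\varphi^\star}{\delta}\tan\frac{\varphi^\star}{2},
\qquad\text{where}\quad \frac{\sin\varphi^\star}{\varphi^\star}=1-\mu,\quad \varphi^\star\in(0,\pi).
\end{equation}
Every smaller rate is achieved by passing $g$ through a scalar filter (Theorem~\ref{thm:filter}). With $\ell$ samples per window, the counterpart of \eqref{eq:lstar} is a contraction factor $q^\star$ per sample, defined by a Toeplitz eigenvalue equation. Every factor $q>q^\star$ is achieved by storing $\ell-1$ vectors (Theorem~\ref{thm:sampled}). Our main result, Theorem~\ref{thm:converse}, is that no algorithm with $cd^2$ bits achieves a factor below $q^\star$ by a given margin in high dimension. Here $c>0$ depends on $\ell$, $\mu$ and the margin. Thus the best guaranteed rate stays the same from a few vectors of memory all the way to $o(d^2)$ bits. In particular, acceleration to order $\sqrt\mu$ is impossible in this regime.

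The closest lower bounds come from learning theory. Building on Raz \cite{raz}, Sharan, Sidford and Valiant \cite{ssv} showed that isotropic Gaussian regression with subquadratic memory needs $\Omega(d\log\log(1/\varepsilon))$ samples for small error $\varepsilon$. Recent preprints \cite{oai1,oai2} obtain the optimal order $d\log(1/\varepsilon)$ for that model. Dagan, Kur and Shamir \cite{dagan} proved a quadratic memory bound for a single pass over a linear system, and Blanchard \cite{blanchard} proved memory and query tradeoffs for convex feasibility. These results give neither the dependence on a PE bound nor an exact rate. In a first-order oracle model, Guille-Escuret \emph{et al.}~\cite{guille} showed that gradient descent cannot be accelerated on a class of nonconvex functions. Our algorithms instead read each matrix $Q$ in full. Our hard excitation is a Markov process, so we do not address the conjecture of \cite{ssv} on independent ill-conditioned Gaussian samples.

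The converse is proved by following the entropy of the part of the state that the current measurement cannot see. Conditioning on the observed projection of a batch also appears in \cite{oai2}. Our use of many copies of the state is related to the high-moment potentials of \cite{raz,ssv} and to Drury's treatment of $k$-plane transforms \cite{drury}. Our localization step is inspired by density-restoring partitions \cite{gpw}.

Section~\ref{sec:prelim} collects definitions and standard tools, and Section~\ref{sec:problem} formulates the problem. Section~\ref{sec:design} constructs the scalar filter and applies it to bearing formations. Section~\ref{sec:converse} proves the converse. Conclusions follow in Section~\ref{sec:conclusion}, and two technical lemmas are proved in the Appendix.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notation}
We write $\|\cdot\|$ for the Euclidean and spectral norms, $\preceq$ for the semi-definite order, and $v_k$ for the volume of the unit ball of $\R^k$. Logarithms are natural unless a base is shown. A \emph{frame} is a matrix with orthonormal columns. A random frame is \emph{uniform} if its law is invariant under left multiplication by orthogonal matrices.

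An $\varepsilon$-separated subset of $\R^k$ has at most $(1+2r/\varepsilon)^k$ points in a ball of radius $r$, and a maximal one comes within $\varepsilon$ of every point. If $G$ is an $a\times b$ standard Gaussian matrix with $a\ge b$, then by \cite[Theorem II.13]{ds} each of the events
\begin{equation}\label{eq:gauss}
\|G\|>\sqrt a+2\sqrt b,\qquad \sigma_{\min}(G)<\sqrt a-2\sqrt b
\end{equation}
has probability at most $e^{-b/2}$.

\subsection{Persistence of excitation}

\begin{definition}
Let $\delta>0$ and $0<\mu<1$. The class $\PE(\delta,\mu)$ consists of the measurable symmetric matrix functions with
\[
0\preceq Q(t)\preceq I_d,\qquad \frac1\delta\int_t^{t+\delta}Q(s)\,ds\succeq\mu I_d\qquad\text{for all }t\ge0.
\]
For an integer $\ell\ge2$, the class $\PE_\ell(\mu)$ consists of the sequences with
\[
0\preceq Q_n\preceq I_d,\qquad \frac1\ell\sum_{i=n}^{n+\ell-1}Q_i\succeq\mu I_d\qquad\text{for all }n\ge0.
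\]
\end{definition}

This is the PE condition of \cite[Definition 1]{bouazza}, with the upper bound on $Q$ normalized to one. Averaging over sampling periods of length $\delta/\ell$ maps $\PE(\delta,\mu)$ into $\PE_\ell(\mu)$. Conversely, holding each $Q_n$ for one period gives an element of $\PE(\delta,\mu)$, since every window average is then a convex combination of two discrete ones.

\subsection{Preliminaries on entropy}
We denote differential entropy by $h$, discrete entropy by $H$, mutual information by $\MI$, and relative entropy by $\KL$. We use their chain rules and the data processing inequality \cite{pw}. For discrete $J$, one has $h(X\mid Y,J)\ge h(X\mid Y)-H(J)$. If $J$ takes values in $\{0,1,\dots\}$, comparison with the weights $2^{-j-1}$ gives
\begin{equation}\label{eq:HJ}
H(J)\le(1+\E J)\log2 .
\end{equation}
If $z\in\R^k$ and $\|z-\hat z(Y)\|\le2$, comparison with the density $\|e\|^{1-k}/(2kv_k)$ on $\{\|e\|\le2\}$ gives
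\begin{equation}\label{eq:fano}
h(z\mid Y)\le\log(2kv_k)+(k-1)\,\E\log\|z-\hat z(Y)\| .
\end{equation}

\section{Problem Description}\label{sec:problem}

The benchmark is the following consequence of \cite[Lemma 1 and the proof of Theorem 1]{bouazza}.

\begin{proposition}\label{prop:riccati}
Let $Q\in\PE(\delta,\mu)$ and $\lambda>0$. Apply to \eqref{eq:plant} the law $u=-\Sigma^{-1}g$, where $\dot\Sigma=-\lambda\Sigma+Q$ and $\Sigma(0)\succ0$. Then $\frac{d}{dt}(\Sigma x)=-\lambda\Sigma x$, and $\Sigma(t)\succeq e^{-\lambda\delta}\delta\mu I_d$ for $t\ge\delta$. Hence $x(t)=O(e^{-\lambda t})$.
\end{proposition}

A controller that keeps its accumulated command $\xi=\int_0^tu$ knows $Q\theta=Q\xi-g$, where $\theta=-x(0)$. Since $x=\xi-\theta$, its task is to estimate $\theta$. We count memory in bits, because one exact real number could encode a whole matrix.

\begin{definition}\label{def:est}
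An \emph{$S$-bit estimator} has a fixed initial state $m_{-1}$ and the form
\[
m_n=\mathcal F_n(m_{n-1},Q_n,Q_n\theta)\in\{0,1\}^S,\qquad \hat\theta_n=\mathcal H_n(m_n),\qquad n\ge0 .
\]
The maps $\mathcal F_n,\mathcal H_n$ are arbitrary measurable functions. They may depend on a random seed, which is independent of the data and is not counted as memory. The worst-case error at time $n$ is
\[
e_n=\sup\big\{\E\|\hat\theta_n-\theta\|\;:\;\|\theta\|\le1,\ (Q_i)\in\PE_\ell(\mu)\big\}.
\]
\end{definition}

Computation and workspace within one sampling period are unrestricted. For fixed $\ell$ and $\mu$, an estimator with $O(d^2\log(d/\varepsilon))$ bits can accumulate rounded versions of $\sum Q_i$ and $\sum Q_i\theta$. Solving the resulting linear system gives error $\varepsilon$ after a single window. The problem is to find how fast $e_n$ can decrease when $S=o(d^2)$.

\begin{remark}
Definition~\ref{def:est} covers digital feedback. Suppose that a controller for $x_{n+1}=x_n+u_n$ reads $(Q_n,Q_nx_n)$, has $S$ bits of memory, and issues fixed-point commands with $b$ bits per coordinate. Storing the sum of its commands turns it, up to time $n$, into an estimator with $S+d\lceil b+\log_2(n+1)\rceil$ bits and error $x_{n+1}$.
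\end{remark}

Let $\Lambda_\ell(q)$ be the largest eigenvalue of the Kac--Murdock--Szeg\H{o} matrix $[q^{|i-j|}]_{i,j=0}^{\ell-1}$ \cite{kms}. By the Perron--Frobenius theorem, it increases strictly from $1$ to $\ell$ as $q$ runs over $[0,1]$. In the sampled setting we assume throughout that $0<\mu<1-1/\ell$, and define $q^\star\in(0,1)$ by
\begin{equation}\label{eq:qstar}
\Lambda_\ell(q^\star)=\ell(1-\mu).
\end{equation}
For example, $q^\star=1-2\mu$ when $\ell=2$. The next lemma connects \eqref{eq:qstar} with \eqref{eq:lstar}.

\begin{lemma}\label{lem:eig}
For $\varphi\in(0,\pi)$, let $\lambda=(\varphi/\delta)\tan(\varphi/2)$ and $\Lambda=\delta\sin\varphi/\varphi$. Let $f$ be the positive multiple of $\cos(\varphi(s/\delta-1/2))$ with unit norm in $L^2[0,\delta]$. Then
\begin{equation}\label{eq:eig}
\int_0^\delta e^{-\lambda|s-s'|}f(s')\,ds'=\Lambda f(s),\qquad 0\le s\le\delta .
\end{equation}
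Moreover, $(\ell/\delta)\log(1/q^\star)\to\lambda^\star$ as $\ell\to\infty$, and $\lambda^\star\sim3\mu/\delta$ as $\mu\to0$.
\end{lemma}

\begin{proof}
The left side of \eqref{eq:eig} is the unique solution of $\chi''=\lambda^2\chi-2\lambda f$ with $\chi'(0)=\lambda\chi(0)$ and $\chi'(\delta)=-\lambda\chi(\delta)$. The right side solves the same problem, because $\Lambda=2\lambda/(\lambda^2+\varphi^2/\delta^2)$.

Since $f>0$, Schur's test shows that $\Lambda$ is the norm of this integral operator. Uniform approximation of its kernel by step functions gives $\Lambda_\ell(e^{-\lambda\delta/\ell})/\ell\to\sin\varphi/\varphi$. As $\varphi$ increases, $\lambda$ increases strictly and $\sin\varphi/\varphi$ decreases strictly. Comparison with \eqref{eq:qstar} on both sides of $\varphi^\star$ gives the first limit. The second follows from $\mu\sim\varphi^{\star2}/6$ and $\lambda^\star\sim\varphi^{\star2}/(2\delta)$.
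\end{proof}

\section{Scalar filter design}\label{sec:design}

\subsection{Continuous-time control law}

Choose a rate $\lambda\in(0,\lambda^\star)$, and take the corresponding $f$ and $\Lambda$ from Lemma~\ref{lem:eig}. Then
\begin{equation}\label{eq:margin}
\kappa:=\delta(1-\mu)/\Lambda<1 .
\end{equation}
Extend $f$ by zero outside $[0,\delta]$, and define
\[
a(s)=\int_\R f(\sigma)f(\sigma+s)\,d\sigma,\qquad K(s)=\frac2\Lambda e^{-\lambda s}a(s)\quad(s\ge0).
\]
The kernel $K$ is Lipschitz on $[0,\infty)$, positive on $[0,\delta)$ and zero afterwards. By \eqref{eq:eig}, its integral is one. The control law is
\begin{equation}\label{eq:law}
u=\dot\xi,\qquad \xi(t)=\int_0^tK(t-s)\big(\xi(s)-g(s)\big)\,ds .
\end{equation}
The derivative falls on $K$, so no measurement is differentiated. The same scalar filter acts on each coordinate of $g$.

\begin{remark}
With the exponential kernel $K(s)=ke^{-ks}$, equation \eqref{eq:law} is the fixed gain law $u=-kg$. The proposed design changes only the shape of the kernel. As $\lambda\to0$, it tends to the triangle $(2/\delta)(1-s/\delta)$ on $[0,\delta]$.
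\end{remark}

\begin{theorem}\label{thm:filter}
Apply \eqref{eq:law} to \eqref{eq:plant}. If $0\preceq Q(t)\preceq I_d$, then $\|x(t)\|\le\|x(0)\|$ for all $t\ge0$. If $Q\in\PE(\delta,\mu)$, then also
\[
\|x(t)\|\le Ce^{-\lambda t}\|x(0)\|,
\]
where $C$ depends only on $\delta$, $\mu$ and $\lambda$.
\end{theorem}

\begin{proof}
Set $A=I_d-Q$, so that $0\preceq A^2\preceq A\preceq I_d$. Since $x=x(0)+\xi$, the closed loop is the Volterra equation
\begin{equation}\label{eq:volterra}
x(t)=\int_0^tK(t-s)A(s)x(s)\,ds+b(t),\qquad b(t)=x(0)\int_t^\infty K .
\end{equation}
It has a unique continuous solution, which satisfies
\[
\|x(t)\|-\|x(0)\|\le\int_0^tK(t-s)\big(\|x(s)\|-\|x(0)\|\big)\,ds .
\]
Gronwall's inequality for the positive part of the left side proves the first claim.

Now let $\bar x(s)=e^{\lambda s}x(s)$, $\bar b(s)=e^{\lambda s}b(s)$ and $\bar w=A\bar x$. Then
\begin{equation}\label{eq:scaled}
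\bar x(s)=\frac2\Lambda\int_0^sa(s-s')\bar w(s')\,ds'+\bar b(s).
\end{equation}
Fix $t$ and put $V=\int_0^t\bar x^\top A\bar x$, so that $\int_0^t\|\bar w\|^2\le V$. Multiply \eqref{eq:scaled} by $\bar w(s)^\top$ and integrate. Since $a$ is the autocorrelation of $f$,
\begin{equation}\label{eq:energy}
V=\frac1\Lambda\int_\R\Big\|\int_0^tf(s-\sigma)A(s)\bar x(s)\,ds\Big\|^2d\sigma+\int_0^t\bar w^\top\bar b .
\end{equation}
By PE, the integral of $A$ over any subinterval of $[0,\infty)$ of length at most $\delta$ is at most $\delta(1-\mu)I_d$. For every unit vector $v$, the Cauchy--Schwarz inequality therefore gives
\[
\Big(\int_0^tf(s-\sigma)\,v^\top A\bar x\,ds\Big)^2\le\delta(1-\mu)\int_0^tf(s-\sigma)^2\,\bar x^\top A\bar x\,ds .
\]
Maximizing over $v$ and integrating over $\sigma$, we obtain $V\le\kappa V+\sqrt V\,\|\bar b\|_{L^2}$. Hence $\sqrt V\le\|\bar b\|_{L^2}/(1-\kappa)$, and \eqref{eq:scaled} yields
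\begin{equation}\label{eq:iss}
\|\bar x(t)\|\le\frac{2\|a\|_{L^2}}{\Lambda(1-\kappa)}\|\bar b\|_{L^2}+\|\bar b(t)\| .
\end{equation}
The result follows because $b$ is supported on $[0,\delta]$ and bounded by $\|x(0)\|$.
\end{proof}

\subsection{Sampled filter with finite memory}

\begin{theorem}\label{thm:sampled}
For every $q\in(q^\star,1)$ there is $C=C(\ell,\mu,q)$ with the following property. For all $d\ge1$ and $\varepsilon\in(0,1)$, some deterministic estimator with at most $(\ell-1)d\log_2(C/\varepsilon)$ bits satisfies $e_n\le Cq^n+\varepsilon$ for all $n\ge0$.
\end{theorem}

\begin{proof}
Let $\Lambda=\Lambda_\ell(q)>1$, so that $\kappa=\ell(1-\mu)/\Lambda<1$. Let $(f_i)$ be the positive unit eigenvector for $\Lambda$, extended by zero, and let $a_j=\sum_if_if_{i+j}$. The weights
\[
K_0=1/\Lambda,\qquad K_j=2q^ja_j/\Lambda\quad(1\le j<\ell)
\]
are positive and sum to one. At time $n$, compute $\xi_n$ and $s_n$ from
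\begin{equation}\label{eq:disc}
\xi_n=K_0s_n+\sum_{j=1}^{\ell-1}K_j\tilde s_{n-j},\qquad s_n=\xi_n+Q_n\theta-Q_n\xi_n .
\end{equation}
Here $\tilde s_n=0$ for $n<0$. For $n\ge0$, $\tilde s_n$ is a nearest point to $s_n$ in a fixed maximal $\varepsilon'$-separated set containing $0$, where $\varepsilon'\le1$. The system \eqref{eq:disc} has a unique solution because $K_0<1$. The estimator stores the last $\ell-1$ rounded vectors and outputs $\hat\theta_n=\tilde s_n$.

Put $A_n=I_d-Q_n$ and $\bar x_n=q^{-n}(\xi_n-\theta)$. Let $\bar w_n=A_n\bar x_n=q^{-n}(s_n-\theta)$ for $n\ge0$, and $\bar w_n=0$ otherwise. Then
\[
\bar x_n=\frac1\Lambda\Big(\bar w_n+2\sum_{j\ge1}a_j\bar w_{n-j}\Big)+\bar b_n,\qquad \|\bar b_n\|\le q^{-n}\big(\mathbf 1_{\{n<\ell\}}+\varepsilon'\big).
\]
For $V=\sum_{i=0}^n\bar x_i^\top A_i\bar x_i$, the computation in \eqref{eq:energy} and the same Cauchy--Schwarz inequality give
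\[
V=\frac1\Lambda\sum_{\sigma\in\mathbb Z}\Big\|\sum_{i=0}^nf_{i-\sigma}A_i\bar x_i\Big\|^2+\sum_{i=0}^n\bar w_i^\top\bar b_i
\le\kappa V+\sqrt V\Big(\sum_{i=0}^n\|\bar b_i\|^2\Big)^{1/2}.
\]
Thus $\sqrt V$ and $\|\bar w_n\|$ are $O(1+\varepsilon'q^{-n})$. This gives $\|\tilde s_n-\theta\|\le C_1(q^n+\varepsilon')$ with $C_1=C_1(\ell,\mu,q)\ge1$.

Take $\varepsilon'=\varepsilon/C_1$. All stored vectors lie in the ball of radius $1+2C_1$, so each has at most $(C_2/\varepsilon)^d$ possible values, with $C_2$ depending only on $C_1$. This proves the memory bound.
\end{proof}

\subsection{Application to bearing formations}

Because the filter is scalar, it can be distributed over a sensing graph with cycles. Consider agents $\dot p_i=u_i$ in $\R^3$ with desired $C^1$ trajectories $p_i^\star$. Agent $1$ is the leader, and $p_1=p_1^\star$. Let $p_{ij}=p_i-p_j$, $y_{ij}=p_{ij}/\|p_{ij}\|$ and $\pi_y=I_3-yy^\top$. Follower $i$ measures $y_{ij}$ for $j\in\mathcal N_i$ and forms
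\[
g_i=-\frac1\Delta\sum_{j\in\mathcal N_i}\pi_{y_{ij}}p_{ij}^\star,\qquad \Delta=2\max_{i\ge2}|\mathcal N_i| .
\]
It applies $u_i=\dot p_i^\star+\dot\xi_i$, where $\xi_i$ is obtained from $g_i$ by \eqref{eq:law}.

Suppose that sensing between followers is bidirectional. Stack the errors $x_i=p_i-p_i^\star$, $i\ge2$, into $x$, and put $x_1=0$. Since $\pi_{y_{ij}}p_{ij}=0$, we have $g=Qx$, where $Q$ is the symmetric matrix of the quadratic form
\[
x\mapsto\frac1\Delta\sum_{\text{edges }\{i,j\}}\|\pi_{y_{ij}}(x_i-x_j)\|^2\le\|x\|^2 .
\]
Define $Q^\star$ in the same way from the desired bearings $y_{ij}^\star$.

\begin{assumption}\label{ass:form}
Sensing between followers is bidirectional, $Q^\star\in\PE(\delta,\mu)$, and $r_0:=\inf_{t\ge0}\min_{i\ne j}\|p_{ij}^\star(t)\|>0$.
\end{assumption}

\begin{theorem}\label{thm:formation}
Under Assumption~\ref{ass:form}, with the filter designed for $\lambda<\lambda^\star$, every collision-free solution satisfies $\|x(t)\|\le\|x(0)\|$ and $x(t)=O(e^{-\lambda t})$. No collision occurs if $\sqrt2\|x(0)\|<r_0$.
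\end{theorem}

\begin{proof}
The bound $\|x(t)\|\le\|x(0)\|$ follows from Theorem~\ref{thm:filter} as long as the bearings are defined. It gives $\|p_{ij}\|\ge r_0-\sqrt2\|x(0)\|$, which proves the last claim.

To transfer PE from $Q^\star$ to $Q$, we first show that $x\to0$. As in \cite{tang21,bouazza}, we use the identity
\[
\|p_{ij}^\star\|\,\|\pi_{y_{ij}^\star}(x_i-x_j)\|=\|p_{ij}\|\,\|\pi_{y_{ij}}(x_i-x_j)\|.
\]
It implies $x^\top Q^\star x\le(1+\sqrt2\|x(0)\|/r_0)^2\,x^\top Qx$ along the solution.

Let $w=x-Qx$ for $t\ge0$ and $w=x(0)$ for $t<0$. Then $x(t)=\int_0^\delta K(s)w(t-s)\,ds$ and $x^\top Qx\le\|x\|^2-\|w\|^2$. Hence
\[
x^\top Qx+\int_0^\delta K(s)\|w(t-s)-x(t)\|^2ds\le\int_0^\delta K(s)\|w(t-s)\|^2ds-\|w(t)\|^2 .
\]
The integral of the right side over any $[0,T]$ is at most $\delta\|x(0)\|^2$. Therefore $x^\top Qx$ and $x^\top Q^\star x$ are integrable, and $x-w\in L^2$. It also follows that $\omega(s)=\|x(\cdot+s)-x\|_{L^2[0,\infty)}$ satisfies $\int_0^\delta K\omega^2<\infty$. Since $K$ is bounded away from zero on $[0,\delta/2]$ and $\omega(s)\le2\omega(s/2)$, we get $\int_0^\delta\omega^2<\infty$.

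PE of $Q^\star$ gives
\[
\mu\delta\|x(t)\|^2\le2\int_t^{t+\delta}x^\top Q^\star x\,ds+2\int_0^\delta\|x(t+s)-x(t)\|^2ds .
\]
Thus $x$ and $w$ belong to $L^2[0,\infty)$, and the moving average $x(t)$ tends to zero. Since $r_0>0$, also $Q-Q^\star\to0$.

Choose $\mu'<\mu$ with $\delta(1-\mu')<\Lambda$. From some time $t_0$ on, $Q$ is PE with bound $\mu'$. Restarted at $t_0$, equation \eqref{eq:volterra} has a bounded forcing term supported on $[t_0,t_0+\delta]$. Inequality \eqref{eq:iss} now gives the rate.
\end{proof}

\section{Optimality under subquadratic memory}\label{sec:converse}

We now show that the threshold in Theorem~\ref{thm:sampled} applies to every algorithm with subquadratic memory.

\begin{theorem}\label{thm:converse}
Let $\ell\ge2$, $0<\mu<1-1/\ell$ and $0<q<q^\star$. There is $c=c(\ell,\mu,q)>0$ such that every $S$-bit estimator with $S+d\le cd^2$ satisfies
\[
e_n\ge c\,q^n\qquad\text{for all }n\ge0 .
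\]
This remains true if all the $Q_n$ are required to be orthogonal projections.
\end{theorem}

The hard excitation is a higher-rank version of a moving bearing. We take $Q_n=I_d-F_nF_n^\top$, where the range of the $d\times k$ frame $F_n$ performs a random walk. Projection from one such subspace to the next multiplies volume by about $(q^\star)^k$. We show that a suitably localized entropy of the unseen coordinates $F_n^\top\theta$ cannot decrease much faster than the logarithm of this volume.

\subsection{Construction of the excitation}

Choose $\tau>0$ and $\eta\in(0,1]$ such that
\[
q<q_2:=\big(1+\tau^2(1+2\eta)\big)^{-1/2}<q_1:=(1+\tau^2)^{-1/2}<q^\star .
\]
Choose an integer $L\ge6$ so large that $\zeta=3/(\sqrt{L-1}-2)$ satisfies
\begin{equation}\label{eq:L}
\Lambda_\ell(q_1)+\ell^2\zeta\le\ell(1-\mu).
\end{equation}
Let $k=\lfloor d/L\rfloor$. Since $d\ge1/c$, we may assume that $k$ is as large as needed. In particular, $k\ge16$ and $d\le2Lk$.

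Let $G$ be a $k\times k$ standard Gaussian matrix conditioned on $\|G\|\le3\sqrt k$. Let $\Omega$ be an independent uniform $(d-k)\times k$ frame. Define
\begin{equation}\label{eq:W}
\Xi=(1+\eta)I_k+\eta\,\frac{G+G^\top}{6\sqrt k},\qquad W=\tau\,\Omega\,\Xi^{1/2}.
\end{equation}
Then $I_k\preceq\Xi\preceq(1+2\eta)I_k$. The matrix $C_W=(I_k+W^\top W)^{-1/2}$ therefore has its eigenvalues in $[q_2,q_1]$. With $C_W'=(I_{d-k}+WW^\top)^{-1/2}$, the matrix
\[
U(W)=\begin{bmatrix}C_W&-W^\top C_W'\\ WC_W&C_W'\end{bmatrix}
\]
is orthogonal.

Let $\theta$ be uniform in the unit ball, $O_0$ a Haar orthogonal matrix, and $W_1,W_2,\dots$ copies of $W$, all independent. Set
\[
O_{n+1}=O_nU(W_{n+1})^\top,\qquad O_n=[\,F_n\ \ E_n\,],\qquad Q_n=E_nE_n^\top,
\]
where $F_n$ has $k$ columns. Each $O_n$ is Haar distributed. By invariance, $W_{n+1}$ is independent of the pair $(O_{n+1},\theta)$. Writing $W=W_{n+1}$ and using $C_W'W=WC_W$, we have
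\begin{equation}\label{eq:frames}
F_{n+1}=(F_n-E_nW)C_W,\qquad F_n=(F_{n+1}+E_{n+1}W)C_W .
\end{equation}

\begin{lemma}\label{lem:pe}
With probability at least $1-2\ell ne^{-k/2}$, the sequence $Q_0,\dots,Q_n,I_d,I_d,\dots$ belongs to $\PE_\ell(\mu)$.
\end{lemma}

\begin{proof}
Let $\Omega_{j+1}$ be the frame in $W_{j+1}$. Represent it as $Z(Z^\top Z)^{-1/2}$, with $Z$ standard Gaussian and independent of $O_0,\dots,O_j$. For $i\le j$, the matrix $F_i^\top E_j$ has $k$ rows and norm at most one. Hence $\|F_i^\top E_jZ\|$ is bounded by the norm of a $k\times k$ standard Gaussian matrix. By \eqref{eq:gauss},
\[
\|F_i^\top E_j\Omega_{j+1}\|\le\frac{3\sqrt k}{\sqrt{d-k}-2\sqrt k}\le\zeta
\]
except with probability at most $2e^{-k/2}$.

Suppose that this holds for the at most $\ell n$ pairs with $0\le i\le j<n$ and $j-i<\ell$. Since $\|\tau\Xi^{1/2}C_W\|\le1$, equation \eqref{eq:frames} gives $\|F_i^\top F_{j+1}\|\le q_1\|F_i^\top F_j\|+\zeta$. Hence $\|F_i^\top F_j\|\le q_1^{|i-j|}+\ell\zeta$ whenever $i,j\le n$ and $|i-j|<\ell$.

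Over at most $\ell$ consecutive indices, $\|\sum_iF_iF_i^\top\|$ equals the norm of the block matrix $[F_i^\top F_j]$. This is at most the norm of the scalar matrix $[\,\|F_i^\top F_j\|\,]$, which is at most $\Lambda_\ell(q_1)+\ell^2\zeta$. The claim follows from \eqref{eq:L}.
\end{proof}

\subsection{An entropy storage function}

Fix the random seed, so that the estimator is deterministic, and run it on these data. Put
\[
D_n=(O_n,E_n^\top\theta),\qquad z_n=F_n^\top\theta\in\R^k .
\]
The state $m_n$ is a function of $(m_{n-1},D_n)$, and $z_n$ is the part of $\theta$ that $D_n$ does not reveal.

For each integer $i\ge0$, fix a maximal $2^{-i-1}$-separated subset of $\R^d$ containing $0$. The closed balls of radius $2^{-i}$ centered on this set are the balls of \emph{level} $i$. Each point lies in at most $5^d$ balls of a given level.

A random ball $B$ from this countable family is \emph{admissible at time $n$} if it is jointly distributed with $(\theta,O_n,m_{n-1})$, contains $\theta$ almost surely, and has finite expected level. We denote its radius by $r$. Fix an integer $R$ with $1\le R\le k/16$, and define
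\begin{equation}\label{eq:Phi}
\Phi_n(B)=h(z_n\mid m_{n-1},D_n,B)-\log v_k+8R\,\E\log\frac1r,\qquad \Phi_n=\sup_B\Phi_n(B).
\end{equation}
Given $(D_n,B)$, the vector $z_n$ lies in a ball of radius $r$. Therefore
\begin{equation}\label{eq:upper}
h(z_n\mid m_{n-1},D_n,B)-\log v_k\le k\,\E\log r,\qquad \Phi_n(B)\le\frac k2\,\E\log r\le0 .
\end{equation}

Given $D_n$ alone, $z_n$ is uniform in a ball of squared radius $1-\|E_n^\top\theta\|^2$. This variable has law $\mathrm{Beta}(k/2+1,(d-k)/2)$, so its reciprocal has mean $d/k\le2L$. Taking $B$ to be the unit ball and applying Jensen's inequality, we obtain
\begin{equation}\label{eq:lower}
\Phi_0\ge-\frac k2\log(2L),\qquad \Phi_n\ge-\frac k2\log(2L)-S\log2 .
\end{equation}
In particular, $\Phi_n$ is finite. We call $B$ \emph{nearly optimal} if $\Phi_n(B)\ge\Phi_n-\log2$.

Given such a $B$, put $\theta^0=\theta$. Draw \emph{replicas} $\theta^1,\dots,\theta^R$ so that $\theta^0,\dots,\theta^R$ are conditionally independent and identically distributed given $(m_{n-1},D_n,B)$. All of them lie in $B$, have the same value of $E_n^\top\theta^j$, and lead to the same state $m_n$. Let $\rho_j$ be the distance from $\theta^j$ to the affine hull of $\theta^0,\dots,\theta^{j-1}$.

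The last term in \eqref{eq:Phi} rewards small balls. This forces the distances $\rho_j$ to be comparable to $r$ on average (Lemma~\ref{lem:spread} in the Appendix). The purpose of the replicas is that they share a single memory state. Each of them then accounts for only $S/R$ bits in the following estimate.

\begin{lemma}\label{lem:step}
For all $n\ge0$, $\Phi_{n+1}\ge\Phi_n-k\psi$, where
\begin{equation}\label{eq:psi}
\psi=\log\frac1{q_2}+\frac{S+2d}{Rk}+\frac{2R}k\log\frac{1000\,k}{R\eta q_2}.
\end{equation}
\end{lemma}

\begin{proof}
Take a nearly optimal $B$ at time $n$, together with its replicas. Realize $W=W_{n+1}$ independently of $(O_n,m_{n-1},B,\theta^0,\dots,\theta^R)$. Then $B$ is also admissible at time $n+1$. Write
\[
h_0=h(z_n\mid m_{n-1},D_n,B),\qquad h_1=h(z_{n+1}\mid m_n,D_{n+1},B).
\]
Let $T$ be the $d\times R$ matrix with columns $\theta^j-\theta^0$, and put
\[
X=F_{n+1}^\top T,\qquad Y=(O_{n+1},\theta^0,m_n,B).
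\]
The columns of $T$ lie in the range of $F_n$. Hence \eqref{eq:frames} gives
\begin{equation}\label{eq:X}
X=C_WF_n^\top T,\qquad E_{n+1}^\top T=WX .
\end{equation}

1) \emph{Entropy given $W$.} The pair $(Y,W)$ is a function of $(O_n,W,\theta^0,m_{n-1},B)$. Given the latter variables, the vectors $F_n^\top\theta^j$, $1\le j\le R$, are independent. Each has the conditional law of $z_n$ given $(m_{n-1},D_n,B)$. By \eqref{eq:X},
\begin{equation}\label{eq:s1}
h(X\mid Y,W)\ge Rh_0+R\,\E\log\det C_W\ge Rh_0+Rk\log q_2 .
\end{equation}

2) \emph{Entropy given $WX$.} By \eqref{eq:X}, the pair $(Y,WX)$ determines every $E_{n+1}^\top\theta^j$. Also, $(\theta^j,O_{n+1},m_n,B)$ has the same law as $(\theta,O_{n+1},m_n,B)$. Subadditivity and removal of conditioning give
\begin{equation}\label{eq:s2}
h(X\mid Y,WX)\le\sum_{j=1}^Rh\big(F_{n+1}^\top\theta^j\mid m_n,O_{n+1},E_{n+1}^\top\theta^j,B\big)=Rh_1 .
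\end{equation}

3) \emph{Information about $W$.} By \eqref{eq:upper}, \eqref{eq:lower} and near optimality,
\[
\E\log\frac1r\le\log(2L)+\frac{2(S+1)\log2}k .
\]
Applying \eqref{eq:HJ} to the level of $B$ gives $H(B\mid\theta)\le\log2+\E\log(1/r)+d\log5$. Since $W$ is independent of $(O_{n+1},\theta)$,
\begin{equation}\label{eq:s3}
\MI(W;Y)\le H(m_n)+H(B\mid\theta)\le S+2d,
\end{equation}
where we used $k\ge16$ and $d\ge16L$.

4) \emph{Comparison.} The columns of $X$ have norm at most $2r$. By \eqref{eq:X},
\[
\det(X^\top X)^{1/2}\ge q_2^R\det(T^\top T)^{1/2}=q_2^R\prod_{j=1}^R\rho_j .
\]
By Lemma~\ref{lem:spread}, the quantity $\beta$ of Lemma~\ref{lem:compare} therefore satisfies
\[
\E\log\beta\le\log2+R(R+1)\Big(\frac12\log\frac{240\sqrt{k/R}}\eta+\log\frac{32}{q_2}\Big).
\]
Combining Lemma~\ref{lem:compare} with \eqref{eq:s1}--\eqref{eq:s3} yields
\[
h_1\ge h_0+k\log q_2-\frac{S+2d}R-\frac{\E\log\beta}R .
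\]
Finally, $\Phi_{n+1}\ge\Phi_{n+1}(B)=\Phi_n(B)+h_1-h_0$ and $\Phi_n(B)\ge\Phi_n-\log2$. Since $R+1\le2R$ and $64\sqrt{240}<1000$, we have
\[
\log2+\frac{\E\log\beta}R\le2R\log\frac{1000\,k}{R\eta q_2}.
\]
This gives \eqref{eq:psi}.
\end{proof}

\subsection{The optimal rate}

\begin{proof}[Proof of Theorem~\ref{thm:converse}]
Projecting $\hat\theta_n$ onto the unit ball does not increase its error. We may thus assume $\|\hat\theta_n-\theta\|\le2$.

Take $R=\lceil\gamma k\rceil$ with $0<\gamma\le1/32$. For $k\ge1/\gamma$ we have $\gamma\le R/k\le2\gamma$. The hypothesis $S+d\le cd^2$ then gives
\[
\psi\le\log\frac1{q_2}+\frac{8cL^2}\gamma+4\gamma\log\frac{1000}{\gamma\eta q_2}.
\]
Since $q_2>q$, we can choose first $\gamma$ and then $c$ so small that
\begin{equation}\label{eq:choice}
\frac{\psi}{(1-16\gamma)(1-\gamma)}\le\log\frac1q .
\end{equation}

Fix the seed. Let $B$ be nearly optimal at time $n$, and set $\alpha=h(z_n\mid m_{n-1},D_n,B)-\log v_k$. By \eqref{eq:upper}, $\E\log(1/r)\le-\alpha/k$. Lemma~\ref{lem:step} and \eqref{eq:lower} therefore give
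\[
\Big(1-\frac{8R}k\Big)\alpha\ge\Phi_n(B)\ge-nk\psi-\frac k2\log(2L)-\log2 .
\]
Apply \eqref{eq:fano} to the estimate $F_n^\top\hat\theta_n$ of $z_n$. Together with \eqref{eq:choice}, this yields
\begin{equation}\label{eq:elog}
\E\log\|\hat\theta_n-\theta\|\ge\frac{\alpha-\log(2k)}{k-1}\ge-M_n,\qquad M_n:=n\log\frac1q+C_0,
\end{equation}
where $C_0>0$ depends only on $L$. The bound survives averaging over the seed.

($n<d$): Let $p\le2\ell de^{-k/2}$ be the probability that the sequence in Lemma~\ref{lem:pe} is not in $\PE_\ell(\mu)$. For data outside this event, Jensen's inequality bounds the seed average of $\log\|\hat\theta_n-\theta\|$ by $\log e_n$. Hence
\[
(1-p)\log e_n+p\log2\ge-M_n .
\]
Decrease $c$ so that $d\ge1/c$ implies $2p(M_d+1)\le1$. Then $\log e_n\ge-(1+2p)(M_n+1)\ge-M_n-2$. Thus $e_n\ge e^{-C_0-2}q^n$.

($n\ge d$): Use $Q_i\equiv I_d$ and uniform $\theta$. For each seed, $h(\theta\mid m_n)\ge\log v_d-S\log2$. By \eqref{eq:fano},
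\[
\log e_n\ge-\frac{S\log2+\log(2d)}{d-1}\ge-2cd\ge-n\log\frac1q,
\]
provided that $2c\le\log(1/q)$.

Both cases use only orthogonal projections. Requiring also $c\le e^{-C_0-2}$ completes the proof.
\end{proof}

\begin{corollary}\label{cor:exact}
Fix $\ell\ge2$ and $0<\mu<1-1/\ell$. As $d\to\infty$, let $\varepsilon_d\to0$, and let the memory budget satisfy $S_d\ge\ell d\log_2(1/\varepsilon_d)$ and $S_d=o(d^2)$. Let $N_d$ be the least $n$ for which some $S_d$-bit estimator has $e_n\le\varepsilon_d$. Then
\[
\lim_{d\to\infty}\frac{\log(1/\varepsilon_d)}{N_d}=\log\frac1{q^\star}.
\]
With sampling period $\delta/\ell$, the corresponding rate per unit time tends to $\lambda^\star$ as $\ell\to\infty$.
\end{corollary}

\begin{proof}
For $q>q^\star$, the estimator of Theorem~\ref{thm:sampled} with accuracy $\varepsilon_d/2$ fits in $S_d$ bits for large $d$. Hence $N_d\le1+\log(2C/\varepsilon_d)/\log(1/q)$. For $q<q^\star$ and large $d$, Theorem~\ref{thm:converse} gives $N_d\ge\log(c/\varepsilon_d)/\log(1/q)$. Let $q\to q^\star$ from both sides. The last assertion is Lemma~\ref{lem:eig}.
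\end{proof}

\begin{remark}
The converse applies to any digital scheme that stores $s$ vectors with $b$ bits per entry, where $sb=o(d)$. This includes momentum methods and diagonal or low-rank substitutes for the gain in Proposition~\ref{prop:riccati}. It is a statement about the whole PE class in high dimension. It gives no lower bound for a single three-dimensional follower or for sparse bearing Laplacians, so we do not claim that Theorem~\ref{thm:formation} is optimal among formation controllers.
\end{remark}

\section{Conclusions}\label{sec:conclusion}

For bounded matrix-valued excitation, with the PE parameters and sampling fixed and the dimension tending to infinity, we determined the best convergence rate that subquadratic memory can guarantee. It is given by \eqref{eq:qstar}, and by \eqref{eq:lstar} in the fast sampling limit. A scalar filter approaches it, and any fixed improvement requires memory of the order of a full matrix. On this class, the quadratic size of the Riccati gain is therefore necessary for prescribing the rate independently of the PE bound. The filter also provides a distributed bearing controller on graphs with bidirectional follower edges, under which the stacked error never exceeds its initial norm. The sharp dependence of the memory threshold on $\mu$, and the optimal rate when $\mu$ decreases with $d$, are not determined here.

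\appendix

\begin{lemma}[Spread of the replicas]\label{lem:spread}
If $B$ is nearly optimal at time $n$, then $\E\log(r/\rho_j)\le\log32$ for $1\le j\le R$.
\end{lemma}

\begin{proof}
Since $\Phi_n(B)$ is finite, the conditional law of $z_n$ given $(m_{n-1},D_n,B)$ has a density almost surely. The replicas are therefore affinely independent almost surely. Fix $j$ and an integer $N\ge1$, and let
\[
J=\min\big\{N,\ \max\{0,\lfloor\log_2(r/\rho_j)\rfloor-2\}\big\},\qquad r'=2^{-J}r .
\]
We construct a ball $B'$ of the family that has radius $r'$ and contains $\theta^j$.

If $J=0$, take $B'=B$. Otherwise $\rho_j\le r'/4$. The projection of $\theta^j$ onto the affine hull of $\theta^0,\dots,\theta^{j-1}$ lies within $2r$ of $\theta^0$. This part of the hull has an $r'/4$-net with at most $(1+16\cdot2^J)^R\le2^{6JR}$ points. Gram--Schmidt coordinates let us choose the net measurably from $(B,J,\theta^0,\dots,\theta^{j-1})$.

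Let $\iota$ be the index of the first net point within $r'/2$ of $\theta^j$, with $\iota=1$ when $J=0$. Let $B'$ be the first ball of radius $r'$ in the family whose center is within $r'/2$ of that point. Then $\theta^j\in B'$. By \eqref{eq:HJ},
\[
H(J,\iota)\le(1+\E J+6R\,\E J)\log2\le(1+7R\,\E J)\log2 .
\]

The triple $(\theta^j,O_n,m_{n-1})$ has the law of $(\theta,O_n,m_{n-1})$. Hence $B'$ is admissible, with $\theta^j$ in the role of $\theta$. It is a function of $(B,\theta^0,\dots,\theta^{j-1},J,\iota)$, and the earlier replicas are conditionally independent of $\theta^j$ given $(m_{n-1},D_n,B)$. Therefore
\[
h(F_n^\top\theta^j\mid m_{n-1},D_n,B')\ge h(z_n\mid m_{n-1},D_n,B)-H(J,\iota).
\]
Passing from $B$ to $B'$ increases the last term of \eqref{eq:Phi} by $8R\,\E J\log2$. Thus
\[
\Phi_n\ge\Phi_n(B')\ge\Phi_n(B)+(R\,\E J-1)\log2\ge\Phi_n+(R\,\E J-2)\log2 .
\]
It follows that $\E J\le2$. By monotone convergence as $N\to\infty$, the same bound holds without truncation, in which case $\log_2(r/\rho_j)\le J+3$. This proves the claim.
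\end{proof}

\begin{lemma}[Entropy comparison]\label{lem:compare}
Let $W$ have the law \eqref{eq:W}, and let $X\in\R^{k\times R}$ and $Y$ be jointly distributed with $W$. Suppose that $h(X\mid Y,W)>-\infty$ and that the columns of $X$ have norm at most $2r$, where $r\in(0,1]$ is a function of $Y$. Then
\[
h(X\mid Y,WX)\ge h(X\mid Y,W)-\MI(W;Y)-\E\log\beta,
\]
where
\[
\beta=2\Big(\frac{240\,r^2\sqrt{k/R}}\eta\Big)^{R(R+1)/2}\det(X^\top X)^{-(R+1)/2}.
\]
\end{lemma}

\begin{proof}
The matrix $X$ is bounded and has a density. Hence it has rank $R$ almost surely, and $h(X\mid Y)$ is finite. Put $N=R(R+1)/2$. We equip symmetric $R\times R$ matrices with Lebesgue measure on their $N$ upper triangular entries.

1) \emph{A reference law.} Let $\mathcal K_r=\{\Theta\succeq0:\operatorname{tr}\Theta\le12Rr^2\}$. For $b>0$, the multivariate gamma integral \cite[Section 2.1]{muirhead} gives
\[
\int_{\Theta\succ0}e^{-b\operatorname{tr}\Theta}\,d\Theta=b^{-N}\pi^{R(R-1)/4}\prod_{j=1}^R\Gamma\Big(\frac{j+1}2\Big)\le b^{-N}(\pi R)^{N/2},
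\]
where we used $\Gamma((j+1)/2)\le R^{(j-1)/2}$. Taking $b=(R+1)/(24r^2)$, we obtain
\begin{equation}\label{eq:vol}
\operatorname{vol}\mathcal K_r\le e^Nb^{-N}(\pi R)^{N/2}\le\big(120\,r^2/\sqrt R\big)^N .
\end{equation}
Let $\nu_r$ be the law of $\tau\Omega'\Theta^{1/2}$, where $\Omega'$ is a uniform $(d-k)\times R$ frame and $\Theta$ is independent and uniform on $\mathcal K_r$.

2) \emph{A density bound.} Fix values of $X$ and $r$. Let $\mathsf p_X$ be the law of $WX$ when $W$ has its unconditioned law \eqref{eq:W}. By invariance of $\Omega$, this is the law of $\tau\Omega'\Theta^{1/2}$, where $\Omega'$ is uniform and independent of $\Theta=X^\top\Xi X$. Since $\Xi\preceq3I_k$, we have $\Theta\in\mathcal K_r$.

Write $X=FM$, with $F$ a $k\times R$ frame and $M$ invertible. Before conditioning on $\|G\|\le3\sqrt k$, the upper triangular entries of $F^\top\Xi F$ are independent Gaussians with variance at least $\eta^2/(18k)$. Each has density at most $2\sqrt k/\eta$. By \eqref{eq:gauss}, conditioning multiplies the joint density by at most two.

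Congruence by $M$ has Jacobian $|\det M|^{R+1}$ on symmetric matrices. The density of $\Theta$ is therefore at most
\[
2\big(2\sqrt k/\eta\big)^N\det(X^\top X)^{-(R+1)/2}.
\]
Together with \eqref{eq:vol}, this shows that $d\mathsf p_X/d\nu_r\le\beta$.

3) \emph{Data processing.} Return to the joint law, and write $\mathsf P$ for its marginal and conditional laws. Since $\nu_r$ depends only on $Y$,
\begin{align*}
\MI(X;WX\mid Y)&\le\E\,\KL(\mathsf P_{WX\mid X,Y}\,\|\,\nu_r)\\
&\le\E\,\KL(\mathsf P_{WX\mid X,Y}\,\|\,\mathsf p_X)+\E\log\beta\\
&\le\E\,\KL(\mathsf P_{W\mid X,Y}\,\|\,\mathsf P_W)+\E\log\beta\\
&=\MI(W;Y)+\MI(X;W\mid Y)+\E\log\beta .
\end{align*}
The third line is data processing under the map $W\mapsto WX$. Subtracting both sides from $h(X\mid Y)$ proves the lemma.
\end{proof}

\end{document}
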